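# Necessary and sufficient conditions in Donsker-type theorems for the maximum likelihood estimator over a Sobolev ball

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider the densities on a bounded smooth domain $\Omega\subset\mathbb R^d$ that are bounded below by a given positive constant and lie in a ball of a Sobolev–Hilbert space of order $t>d/2$. Let $\hat{\mathbb P}_n$ be the law given by the maximum likelihood estimator over this model, and let the density $p_0$ of the true law $\mathbb P$ be interior to the model. We determine the classes $\mathcal F$ of square integrable functions for which $\sqrt n(\hat{\mathbb P}_n-\mathbb P)$ converges in $\ell^\infty(\mathcal F)$ to the $\mathbb P$-Brownian bridge. This happens for every interior $p_0$ if and only if $\mathcal F$ is pregaussian and bounded, modulo constants, in the Besov space $B^{d/2}_{2,\infty}(\Omega)$. For any other class it fails outside a meagre set of densities. We also give an exact criterion for each individual $p_0$. Over Sobolev balls of order $s>d/2$ we find the exact order of the distance between $\hat{\mathbb P}_n$ and the empirical measure, for all interior $p_0$ if $s\le t$ and for an open dense set of them if $s>t$. Applications include a Kiefer–Wolfowitz theorem for $d=1$ and limit theorems over classes that are not Donsker.

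**Keywords** Maximum likelihood density estimation · Uniform central limit theorem · Pregaussian class · Besov space

**Mathematics Subject Classification** 60F05 · 62G07 · 62G20

## 1 Introduction

Suppose $X_1,\dots,X_n$ is an i.i.d. sample from a law $\mathbb P$ with density $p_0$ on a bounded domain $\Omega\subset\mathbb R^d$, and write $\mathbb P_n$ for its empirical measure. Maximizing the likelihood over a ball of the Sobolev space $W_2^t(\Omega)$ produces a density $\hat p_n$, the MLE, and with it a law $\hat{\mathbb P}_n$. The rate of convergence of $\hat p_n$ in $L^2$ is classical [2,21]. We ask over which classes of functions $\hat{\mathbb P}_n$ obeys the uniform central limit theorem.

The basic result is due to Nickl [11]. Let $d=1$, let the densities be bounded away from zero, and let $p_0$ be interior to the model. For the unit ball $\mathcal U_s$ of $W_2^s(\Omega)$, $s>1/2$, he proved

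$$\sqrt n\sup_{f\in\mathcal U_s}|(\hat{\mathbb P}_n-\mathbb P_n)f|=o_{\mathbb P}\big(n^{-(\min(s,t)-k)/(2t+1)}\big)\quad\text{for every }k>1/2,\tag{1}$$

and deduced the limit theorem over $\mathcal U_s$. He also gave a sufficient approximation condition for other Donsker classes. His paper leaves open which Donsker classes are covered, whether the MLE can converge at rate $\sqrt n$ over pregaussian classes that are not Donsker, and whether $\min(s,t)$ in (1) can be replaced by $s$.

Gach and Pötscher [5] later obtained a version that is uniform over a family of true densities, and Giné and Nickl give an account of the method in [8, Sect. 7.2]. It has been adapted to sieved MLEs [12] and to the Grenander estimator [18]. To our knowledge, the classes for which the limit theorem has been verified for the Sobolev MLE are all bounded in some $W_2^s$ with $s>1/2$. This excludes even the distribution function. For linear estimators, sufficient conditions are known that cover indicators and some non-Donsker classes [6,7,13,14].

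In Sect. 2 we treat the three questions in every dimension, for $t>d/2$ and under the same positivity and interiority assumptions. Theorem 1 characterizes the admissible classes for a given $p_0$. Theorem 2, the main result, says that a class is admissible for all interior $p_0$ exactly when it is pregaussian and bounded modulo constants in $B^{d/2}_{2,\infty}$. Theorem 3 replaces (1) by an exact rate, and shows that $\min(s,t)$ is unavoidable for an open dense set of $p_0$. Sect. 3 contains applications and Sect. 4 the proofs.

### 1.1 Notation

Throughout, $\Omega$ is a bounded $C^\infty$-domain in $\mathbb R^d$, possibly with finitely many components. Integrals without a stated measure are Lebesgue integrals over $\Omega$. The norms of $L^2(\Omega)$ and $W_2^s(\Omega)$ are $\|\cdot\|_2$ and $\|\cdot\|_{s,2}$. For $s>d/2$ we identify elements of $W^s_2(\Omega)$ with their continuous versions. Fix $t>d/2$ and put

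$$\theta=\frac d{2t}\in(0,1),\qquad H=W_2^t(\Omega),\qquad H_0=\Big\{g\in H:\int g=0\Big\}.$$

We give $H$ any inner product $\langle\cdot,\cdot\rangle$ that generates its topology, with norm $\|\cdot\|_H$.

The space $B^{d/2}_{2,\infty}(\Omega)$ is normed by $\|f\|_2+\sup_{h\ne0}|h|^{-d/2}\|\Delta_h^mf\|_2$. Here $m>d/2$ is an integer, and the $m$-th difference $\Delta^m_hf(x)$ is set to zero unless $[x,x+mh]\subset\Omega$. We write

$$[f]=\inf_{c\in\mathbb R}\|f-c\|_{B^{d/2}_{2,\infty}(\Omega)}.$$

By $\mathcal F$ we always mean a non-empty class of square integrable Borel functions, and $\|\cdot\|_{\mathcal F}$ is the norm of $\ell^\infty(\mathcal F)$. Let $\nu_n=\sqrt n(\mathbb P_n-\mathbb P)$ and $\rho(f)^2=\mathbb P(f-\mathbb Pf)^2$. Let $\mathbb G$ be the centred Gaussian process with covariance $\mathbb P(fg)-\mathbb Pf\,\mathbb Pg$.

The class $\mathcal F$ is *pregaussian* if $\mathbb G$ has a version with bounded, $\rho$-uniformly continuous paths on $\mathcal F$. Such a class is totally bounded for $\rho$. Our densities are bounded away from zero and infinity, so their seminorms $\rho$ are all equivalent. By Gaussian comparison they therefore have the same pregaussian classes.

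The symbol $\rightsquigarrow$ denotes convergence in law to a tight limit, as in [22]. Thus convergence to $\mathbb G$ in $\ell^\infty(\mathcal F)$ includes the statement that $\mathcal F$ is pregaussian. Constants $c,C>0$ may change from line to line and never depend on $n$ or on the parameter $\lambda$ below. We write $a\asymp b$ if $cb\le a\le Cb$. "With high probability" means with probability tending to one.

## 2 Uniform central limit theorems for the MLE

For $\zeta>0$ and $D<\infty$ the model is

$$\mathcal P=\Big\{p\in H:\int p=1,\ \inf_\Omega p\ge\zeta,\ \|p\|_H\le D\Big\}.\tag{2}$$

Let $\mathcal P^\circ$ be the subset on which both inequalities are strict. It is open in the hyperplane $\{p\in H:\int p=1\}$. The words open, dense and meagre refer to $\mathcal P^\circ$ with the topology of $H$.

The set $\mathcal P$ is compact for the supremum norm, so $L_n(p)=\mathbb P_n\log p$ has a measurable maximizer $\hat p_n$ on $\mathcal P$. We fix any such maximizer and put

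$$\hat\nu_n(f)=\sqrt n(\hat{\mathbb P}_n-\mathbb P)f=\sqrt n\int f(\hat p_n-p_0).$$

**Condition 1** *The model is (2), where $\Omega$ is a bounded $C^\infty$-domain, $t>d/2$, $\|\cdot\|_H$ is a Hilbert norm, $\zeta>0$ and $\mathcal P^\circ\neq\varnothing$. The observations are i.i.d. with density $p_0\in\mathcal P^\circ$.*

The criterion for a given $p_0$ involves a deterministic approximation of $p_0$. For $\lambda>0$ let

$$p_\lambda=\operatorname*{argmax}_{p\in\mathcal P}\Big(\mathbb P\log p-\frac\lambda2\|p\|_H^2\Big),\tag{3}$$

$$b_{\mathcal F}(\lambda)=\lambda^{-(1+\theta)/2}\sup_{f\in\mathcal F}\Big|\int f(p_\lambda-p_0)\Big|.\tag{4}$$

The maximizer exists by compactness and upper semicontinuity, and it is unique by strict concavity.

**Condition 2** *$b_{\mathcal F}(\lambda)\to0$ as $\lambda\to0$.*

**Theorem 1** *Assume Condition 1 and let $\mathcal F$ be pregaussian.*

1. *$\hat\nu_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$ if and only if Condition 2 holds.*
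2. *$\|\hat\nu_n\|_{\mathcal F}=O_{\mathbb P}(1)$ if and only if $b_{\mathcal F}(\lambda)=O(1)$ as $\lambda\to0$.*
3. *If Condition 2 holds and $\mathcal F$ is $\mathbb P$-Donsker, then $\|\hat\nu_n-\nu_n\|_{\mathcal F}\to0$ in outer probability.*

No envelope or entropy assumption is made. Since $p_0$ is unknown, one wants to know which classes work throughout $\mathcal P^\circ$. The answer is explicit, and it does not depend on $t$, $\zeta$, $D$ or the choice of inner product.

**Theorem 2** *Let the model be as in Condition 1. The following are equivalent.*

(a) *$\hat\nu_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$ for every $p_0\in\mathcal P^\circ$.*

(b) *$\hat\nu_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$ for all $p_0$ in some non-meagre subset of $\mathcal P^\circ$.*

(c) *$\mathcal F$ is pregaussian and $\sup_{f\in\mathcal F}[f]<\infty$.*

*If $\mathcal F$ is pregaussian and $\sup_{f\in\mathcal F}[f]=\infty$, then even $\|\hat\nu_n\|_{\mathcal F}=O_{\mathbb P}(1)$ holds only for a meagre set of $p_0$.*

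The balls $\mathcal U_s$ with $s>d/2$ satisfy (c). For them we can also identify the size of $\hat\nu_n-\nu_n$.

**Theorem 3** *Assume Condition 1, let $s>d/2$, and put $\varepsilon_n(s)=n^{-(\min(s,t)-d/2)/(2t+d)}$.*

1. *$\|\hat\nu_n-\nu_n\|_{\mathcal U_s}=O_{\mathbb P}(\varepsilon_n(s))$.*
2. *If $s\le t$, there is $c>0$ such that $\|\hat\nu_n-\nu_n\|_{\mathcal U_s}\ge c\,\varepsilon_n(s)$ with high probability.*
3. *For each $p_0$ in an open dense subset of $\mathcal P^\circ$, there are $f\in C^\infty(\bar\Omega)$ and $c>0$ such that $|\hat\nu_n(f)-\nu_n(f)|\ge c\,\varepsilon_n(t)$ with high probability. For these $p_0$ the bound in Part 2 therefore holds for every $s>d/2$.*

### 2.1 Discussion

Informally, the exponent $d/2$ arises as follows. The MLE fits noise until its norm reaches $D$, and so it behaves like a smoother with bandwidth $h=n^{-1/(2t+d)}$. Its bias is $o(h^t)$ in $L^2$, whereas $n^{-1/2}=h^{t+d/2}$. The test function has to supply the remaining factor $h^{d/2}$. Theorem 2 thus describes, pointwise in $p_0$, the exact scope for the MLE of the plug-in property of Bickel and Ritov [1].

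The proof in [11] approximates $f$ by elements of $H$ and compares $\hat{\mathbb P}_n$ with $\mathbb P_n$. That comparison cannot work over classes on which $\nu_n$ is unbounded. We instead expand $\hat p_n$ itself, with a remainder that is $O_{\mathbb P}(n^{-1/2})$ in $L^2$ for every $t>d/2$ (Proposition 3). This requires calibrating a deterministic penalty to the norm constraint. Necessity in Theorem 2 comes from a category argument for the nonlinear map $p_0\mapsto p_\lambda$.

Several ingredients are borrowed. Simultaneous diagonalization and linearization around a penalized target are standard for penalized likelihood; see Silverman [17], Cox and O'Sullivan [3], and the Bahadur representation of Shang and Cheng [16]. Evaluating the score at a density multiplied by a centred test function comes from [11]. That smoothing can reach beyond Donsker classes was found by Radulović and Wegkamp [13]. Lemma 5 combines majorizing measures with Bernstein's inequality in the manner of Mendelson and Zinn [10], who use truncation where we use smoothing.

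## 3 Consequences of Theorems 1 and 2

The model is as in Condition 1 unless stated otherwise.

### 3.1 Distribution functions

The first part below is an analogue of the theorem of Kiefer and Wolfowitz [9] on monotone densities.

**Corollary 1** *If $d=1$, then for every $p_0\in\mathcal P^\circ$ the distribution functions $\hat F_n$ of $\hat{\mathbb P}_n$ and $F_n$ of $\mathbb P_n$ satisfy*

$$\sup_x|\hat F_n(x)-F_n(x)|=o_{\mathbb P}(n^{-1/2}).$$

*If $d\ge2$ and $A\subset\Omega$ is a closed cube of positive volume, then $\hat{\mathbb P}_n(A)-\mathbb P(A)=O_{\mathbb P}(n^{-1/2})$ holds only for a meagre set of $p_0$.*

### 3.2 Beyond Donsker classes

Logarithmic potentials give a concrete problem in which the MLE succeeds and the empirical measure fails.

**Corollary 2** *Let $f_y(x)=\log|x-y|$ for $x\ne y$, let $f_y(y)=0$, and put $\mathcal F=\{f_y:y\in\Omega\}$. For every $p_0\in\mathcal P^\circ$ we have $\hat\nu_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$, although $\|\nu_n\|_{\mathcal F}=\infty$ for all $n$.*

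We can also identify the densities for which the pregaussian property alone suffices.

**Corollary 3** *For $p_0\in\mathcal P^\circ$ the following are equivalent.*

(a) *$\hat\nu_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$ for every pregaussian $\mathcal F$.*

(b) *$\hat\nu_n(f)=O_{\mathbb P}(1)$ for every $f\in L^2(\Omega)$.*

(c) *There is $C$ such that $|\langle p_0,g\rangle|\le C\|g\|_2^\theta\|g\|_H^{1-\theta}$ for all $g\in H_0$.*

*If $\Omega=(0,1)$, $t$ is an integer and $\|g\|_H^2=\sum_{\alpha=0}^t\|g^{(\alpha)}\|_2^2$, these statements hold whenever $p_0^{(t)}$ has bounded variation.*

### 3.3 Remarks

1. (*Choice of norm*) Like [5], we work with Hilbert norms. For integer $t$, the norm displayed in [11] is $\|p\|_\Sigma=\sum_{\alpha=0}^t\|p^{(\alpha)}\|_2$. It is equivalent to a Hilbert norm but defines a different estimator. The next result covers that estimator.

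**Proposition 1** *Let $d=1$, let $t$ be a positive integer, and define the model and its interior with $\|\cdot\|_\Sigma$ in place of $\|\cdot\|_H$. Then Theorems 1 and 2 and Parts 1 and 2 of Theorem 3 remain true, with $p_\lambda$ computed from (2) and (3) for the norm $\|g\|_H^2=\|g\|_2^2+\|g^{(t)}\|_2^2$.*

2. (*Scope*) All limits are taken for fixed $p_0$, and no uniformity in $p_0$ is claimed. For $s>t$ we do not determine the exact rate outside the open dense set in Theorem 3.

## 4 Auxiliary results and proofs

We use the following standard facts. See [20, Chap. 4] for Parts 1 and 3, [15, Chaps. 4 and 5] for Part 2, and [4, Sect. 3.3.4] for Part 4.

**Proposition 2**

1. *$C^\infty(\bar\Omega)$ is dense in $H$, the imbedding $H\subset C(\bar\Omega)$ is compact, and*
$$\|g\|_\infty\le C\|g\|_2^{1-\theta}\|g\|_H^\theta.\tag{5}$$
2. *If $p\in H$ and $\inf p>0$, then $1/p\in H$. For $f,g\in H$,*
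$$\|fg\|_H\le C_0\big(\|f\|_\infty\|g\|_H+\|f\|_H\|g\|_\infty\big).\tag{6}$$
3. *The interpolation space $[L^2,H]_{s/t}$ equals $W_2^s(\Omega)$ for $0<s<t$, and*
$$\|f\|_{B^{d/2}_{2,\infty}(\Omega)}\asymp\sup_{0<\tau\le1}\tau^{-\theta}\inf_{g\in H}\big(\|f-g\|_2+\tau\|g\|_H\big).\tag{7}$$
4. *The $k$-th singular value of the imbedding $H\subset L^2$ is of exact order $k^{-t/d}$.*

Give the space of $L^2$-functions with integral zero the inner product $\int gg'/p_0$. It contains $H_0$ densely and compactly. By the spectral theorem it has an orthonormal basis $(e_k)_{k\geq1}$ that is also an orthogonal basis of $H_0$. After ordering the basis, Part 4 and the min-max principle give

$$\mu_k:=\|e_k\|_H^2\asymp k^{1/\theta}.\tag{8}$$

The functions $\varphi_k=e_k/p_0$ form an orthonormal basis of the centred functions in $L^2(\mathbb P)$. For a test function $f$ we write $f_k=\int fe_k$, so that $f-\mathbb Pf=\sum_kf_k\varphi_k$ and $\rho(f)^2=\sum_kf_k^2$.

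### 4.1 The penalized limiting likelihood

**Lemma 1** *Let $p_0\in\mathcal P^\circ$. The constants $C$ below depend only on the model.*

1. *$\|p_\lambda\|_H$ is non-increasing in $\lambda$ and at most $\|p_0\|_H$, and $\|p_\lambda-p_0\|_2\le C\lambda^{1/2}$. As $\lambda\to0$, $\|p_\lambda-p_0\|_H\to0$ and $\|p_\lambda-p_0\|_2=o(\lambda^{1/2})$.*
2. *If $p'_{\lambda'}$ is defined from $p_0'\in\mathcal P^\circ$ and $\lambda'$, then $v=p'_{\lambda'}-p_\lambda$ satisfies*
$$\|v\|_2+\lambda^{1/2}\|v\|_H\le C\big(\|p_0'-p_0\|_2+\lambda^{-1/2}|\lambda'-\lambda|\big).\tag{9}$$
3. *There is $\lambda_0>0$, locally uniform in $p_0$, such that for $\lambda\le\lambda_0$*
$$\lambda\langle p_\lambda,g\rangle=\mathbb P(g/p_\lambda)=-\int g\,\frac{p_\lambda-p_0}{p_\lambda}\qquad(g\in H_0),\tag{10}$$
$$\Big|\int f(p_\lambda-p_0)\Big|\le C\lambda\|f\|_H\qquad(f\in H).\tag{11}$$

*Proof* Monotonicity follows by adding the optimality inequalities for two values of $\lambda$. The Kullback–Leibler divergence dominates the squared Hellinger distance, and $\mathcal P$ is uniformly bounded. Comparing $p_\lambda$ with $p_0$ in (3) therefore gives

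$$c\|p_\lambda-p_0\|_2^2\le\mathbb P\log(p_0/p_\lambda)\le\frac\lambda2\big(\|p_0\|_H^2-\|p_\lambda\|_H^2\big).$$

Hence $p_\lambda\to p_0$ in $L^2$ and weakly in $H$. Since $\|p_\lambda\|_H\le\|p_0\|_H$, the convergence in $H$ is strong. The right side is then $o(\lambda)$, which proves Part 1.

By convexity of $\mathcal P$, we have $\int vp_0/p_\lambda\le\lambda\langle p_\lambda,v\rangle$ and $\int vp_0'/p'_{\lambda'}\ge\lambda'\langle p'_{\lambda'},v\rangle$. Subtracting gives

$$\int\frac{p_0v^2}{p_\lambda p'_{\lambda'}}+\lambda\|v\|_H^2\le\int\frac{v(p_0'-p_0)}{p'_{\lambda'}}+(\lambda-\lambda')\langle p'_{\lambda'},v\rangle,$$

and the Cauchy–Schwarz inequality yields (9).

By (5), $\|p_\lambda-p_0\|_\infty\le C\lambda^{(1-\theta)/2}$. Once this is less than $\inf p_0-\zeta$, we have $p_\lambda\in\mathcal P^\circ$, and (10) is the first order condition. Taking $g=p_\lambda(f-\int fp_\lambda)$ and using (6) gives (11). □

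We now choose the penalty. Let $V(\lambda)=\sum_k\mu_k(1+\lambda\mu_k)^{-2}$.

**Lemma 2** *The equation*

$$\|p_\lambda\|_H^2+V(\lambda)/n=D^2\tag{12}$$

*has a unique solution $\lambda_n>0$. It satisfies $\lambda_n^{1+\theta}\asymp1/n$ and $1\le\lambda_n/\lambda_{n+1}\le1+C/n$.*

*Proof* By (8), $V(\lambda)\asymp-\lambda V'(\lambda)\asymp\lambda^{-1-\theta}$ for $\lambda\le1$. By Lemma 1 the left side of (12) is continuous and strictly decreasing. It tends to infinity at zero, and its limit at infinity is less than $D^2$. So $\lambda_n$ exists, is unique, and decreases in $n$.

Its order follows from $D^2-\|p_0\|_H^2\le V(\lambda_n)/n\le D^2$. Monotonicity of $\|p_\lambda\|_H$ gives $V(\lambda_{n+1})/V(\lambda_n)\le1+1/n$. Since $-\lambda V'/V\ge c$, we obtain $\log(\lambda_n/\lambda_{n+1})\le C/n$. □

### 4.2 An expansion of the MLE

In this subsection Condition 1 holds, $\lambda=\lambda_n$ and $N=\lambda^{-\theta}$. Thus

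$$N/n\asymp\lambda,\qquad N^2/n\to0,\qquad\lambda=o(n^{-1/2}).\tag{13}$$

Put $\sigma_k=(1+\lambda\mu_k)^{-1}$, and norm $H_0$ by $\|g\|_\lambda^2=\int g^2/p_0+\lambda\|g\|_H^2$. The $\sigma_k^{1/2}e_k$ form an orthonormal basis for this norm. The dual norm is therefore given by $\|r\|_*^2=\sum_k\sigma_kr(e_k)^2$.

By (5), $\|g\|_\infty\le CN^{1/2}\|g\|_\lambda$, so point evaluations have dual norm at most $CN^{1/2}$. Consequently the kernel $K(x,y)=\sum_k\sigma_k\varphi_k(x)\varphi_k(y)$ satisfies

$$|K(x,y)|\le CN,\qquad\mathbb PK(x,\cdot)^2\le CN,\qquad\mathbb PK(x,\cdot)=0,\qquad\sum_k\sigma_k\le CN.\tag{14}$$

Define

$$W=\sum_k\sigma_k(\mathbb P_n\varphi_k)e_k=\frac{p_0}n\sum_{j=1}^nK(\cdot,X_j),\qquad q=p_\lambda+W.$$

Then $W\in H_0$, and expanding $g$ in the basis shows

$$\int Wg/p_0+\lambda\langle W,g\rangle=\mathbb P_n(g/p_0)=(\mathbb P_n-\mathbb P)(g/p_0)\qquad(g\in H_0).\tag{15}$$

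By (14), $E\|W\|_\lambda^2\le C\lambda$ and $\sup_xEW(x)^2\le C\lambda$. Together with Lemma 1 this gives

$$\|q-p_0\|_\lambda=O_{\mathbb P}(\lambda^{1/2}),\qquad\|q-p_0\|_\infty=o_{\mathbb P}(1).\tag{16}$$

We work from now on where $\zeta<q\le C$, which holds with high probability.

**Lemma 3**

1. *With high probability, $\mathbb P_ng^2+\lambda\|g\|_H^2\asymp\|g\|_\lambda^2$ simultaneously for all $g\in H_0$.*
2. *If $0\le c_k\le M\sigma_k$ with $M$ fixed, then $\sum_kc_k\nu_n(\varphi_k)^2=\sum_kc_k+O_{\mathbb P}(N^{1/2})$.*
3. *$\|q\|_H^2=D^2+O_{\mathbb P}(N^{-1/2})$.*

*Proof* Expanding $g$ gives $|(\mathbb P_n-\mathbb P)(g/p_0)^2|\le Z\|g\|_\lambda^2$, where

$$Z^2=\sum_{j,k}\sigma_j\sigma_k\big((\mathbb P_n-\mathbb P)(\varphi_j\varphi_k)\big)^2.$$

Since $EZ^2\le n^{-1}EK(X_1,X_1)^2\le CN^2/n\to0$, Part 1 follows.

The sum in Part 2 equals $n^{-1}\sum_{i,j}\sum_kc_k\varphi_k(X_i)\varphi_k(X_j)$ and has mean $\sum_kc_k$. Its off-diagonal part has variance at most $2\sum_kc_k^2\le CN$. Its diagonal part has variance at most $CN^2/n$. This proves Part 2.

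Taking $c_k=\lambda\mu_k\sigma_k^2$ and dividing by $n\lambda\asymp N$ gives $\|W\|_H^2=V(\lambda)/n+O_{\mathbb P}(N^{-1/2})$. Also, by Bessel's inequality and $\mu_k\sigma_k^2\le1/\lambda$,

$$E\langle p_\lambda,W\rangle^2=\frac1n\sum_k\sigma_k^2\langle p_\lambda,e_k\rangle^2\le\frac{D^2}{n\lambda}\le\frac CN.$$

Part 3 now follows from (12). □

The next lemma shows that $q$ almost solves the penalized score equation.

**Lemma 4** *The functional $r(g)=\mathbb P_n(g/q)-\lambda\langle q,g\rangle$ on $H_0$ satisfies $\|r\|_*=O_{\mathbb P}(\lambda)$.*

*Proof* Insert $1/q=1/p_\lambda-W/p_\lambda^2+W^2/(p_\lambda^2q)$ and use (10) and (15). This gives $r=r_1+r_2-r_3+r_4$, with

$$\begin{aligned}r_1(g)&=(\mathbb P_n-\mathbb P)\big(g(p_\lambda^{-1}-p_0^{-1})\big),&r_2(g)&=\mathbb P\big(gW(p_0^{-2}-p_\lambda^{-2})\big),\\ r_3(g)&=(\mathbb P_n-\mathbb P)(gW/p_\lambda^2),&r_4(g)&=\mathbb P_n\big(gW^2/(p_\lambda^2q)\big).\end{aligned}$$

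By (14) and Lemma 1,

$$E\|r_1\|_*^2\le C\frac Nn\|p_\lambda-p_0\|_2^2\le C\lambda^2,\qquad E\|r_2\|_*^2\le C\int(p_\lambda-p_0)^2\,EW^2\le C\lambda^2.$$

For $r_3$, define the $\ell^2$-valued functions

$$\Phi=\big(\sigma_k^{1/2}\varphi_k\,p_0^2/p_\lambda^2\big)_{k\ge1},\qquad U(x,y)=\Phi(x)K(x,y)-\int\Phi(z)K(z,y)\,d\mathbb P(z).$$

Then $\|\Phi(x)\|_{\ell^2}^2\le CN$ and $\|r_3\|_*=\|n^{-2}\sum_{i,j}U(X_i,X_j)\|_{\ell^2}$. The kernel $U$ has mean zero in each variable, so

$$E\Big\|\sum_{i\ne j}U(X_i,X_j)\Big\|_{\ell^2}^2\le2n^2E\|U(X_1,X_2)\|_{\ell^2}^2\le Cn^2N^2.$$

The diagonal terms are i.i.d. with norm at most $CN^{3/2}$. Their mean is $\int\Phi(x)K(x,x)\,d\mathbb P(x)$, which has norm at most $CN$ by Bessel's inequality. Hence $E\|r_3\|_*\le C(N/n+(N/n)^{3/2})\le C\lambda$.

Finally, Part 1 of Lemma 3 gives $\|r_4\|_*\le C(\mathbb P_nW^4)^{1/2}$ with high probability. Given $X_1$, the variables $K(X_1,X_j)$, $j\ge2$, are independent and centred, with variance and modulus at most $CN$. Separating the term $j=1$, we get

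$$E\,\mathbb P_nW^4=EW(X_1)^4\le Cn^{-4}(N^4+n^2N^2+nN^3)\le C\lambda^2.\qquad\square$$

**Proposition 3** *Under Condition 1,*

$$\|\hat p_n-q\|_\lambda=O_{\mathbb P}(n^{-1/2}),\qquad\|\hat p_n-p_0\|_\lambda=O_{\mathbb P}(\lambda^{1/2}).\tag{17}$$

*There are random variables $\hat\lambda_n$, with $\hat\lambda_n/\lambda_n\to1$ in probability, such that with high probability*

$$(\mathbb P_n-\hat{\mathbb P}_n)f=\hat\lambda_n\big\langle\hat p_n,\hat p_n(f-\hat{\mathbb P}_nf)\big\rangle\quad\text{for all }f\in H.\tag{18}$$

*In particular,*

$$\|\hat{\mathbb P}_n-\mathbb P_n\|_{\mathcal U_t}=O_{\mathbb P}(\lambda).\tag{19}$$

*Proof* All statements below hold with high probability.

*Step 1.* We move $q$ onto the sphere of radius $D$. The function $\psi(\tau)=\|p_0+\tau(q-p_0)\|_H$ is convex, with $\psi(0)<D$ and $\psi(1)=D+O_{\mathbb P}(N^{-1/2})$. Hence there is $\tau>0$ with $\psi(\tau)=D$, and convexity gives

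$$|\tau-1|\le\frac{|\psi(1)-D|}{\psi(1)-\psi(0)}=O_{\mathbb P}(N^{-1/2}).$$

Put $q'=p_0+\tau(q-p_0)$. By (13) and (16), $q'\in\mathcal P$ and $\|q'-q\|_\lambda=O_{\mathbb P}(n^{-1/2})$.

*Step 2.* Let $\Lambda(p)=L_n(p)-\frac\lambda2\|p\|_H^2$. Consider $p\in p_0+H_0$ with values between $\zeta$ and a fixed constant. Taylor's formula for the logarithm and Part 1 of Lemma 3 give

$$-C\|p-q\|_\lambda^2\le\Lambda(p)-\Lambda(q)-r(p-q)\le-c\|p-q\|_\lambda^2.\tag{20}$$

We have $L_n(\hat p_n)\ge L_n(q')$ and $\|\hat p_n\|_H\le D=\|q'\|_H$, so $\Lambda(\hat p_n)\ge\Lambda(q')$. With $v=\hat p_n-q$, it follows that

$$c\|v\|_\lambda^2\le\|r\|_*\big(\|v\|_\lambda+\|q'-q\|_\lambda\big)+C\|q'-q\|_\lambda^2.$$

Since $\|r\|_*=o_{\mathbb P}(n^{-1/2})$, this proves the first claim in (17). The second follows from (16).

*Step 3.* Let $u=\hat p_n-p_0$. By (17), $\|u\|_\infty=o_{\mathbb P}(1)$, so $\inf\hat p_n>\zeta$. The point $p_0$ satisfies the norm constraint strictly. The Kuhn–Tucker theorem therefore provides $\hat\lambda_n\ge0$ with

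$$\mathbb P_n(g/\hat p_n)=\hat\lambda_n\langle\hat p_n,g\rangle\qquad(g\in H_0).$$

The choice $g=\hat p_n(f-\hat{\mathbb P}_nf)$ gives (18). The choice $g=u$ gives

$$(\hat\lambda_n-\lambda)\langle\hat p_n,u\rangle=r(u)-\lambda\langle v,u\rangle-\mathbb P_n\frac{uv}{q\hat p_n}=O_{\mathbb P}(n^{-1/2}\lambda^{1/2})=o_{\mathbb P}(\lambda).$$

Now $\|v\|_H\le\lambda^{-1/2}\|v\|_\lambda=o_{\mathbb P}(1)$, so $\|\hat p_n\|_H\to D$ in probability. Thus $\langle\hat p_n,u\rangle\ge D(D-\|p_0\|_H)-o_{\mathbb P}(1)$, and $\hat\lambda_n/\lambda\to1$. Finally, (19) follows from (18) and (6). □

### 4.3 Proofs of the theorems

#### 4.3.1 Proof of Theorem 1

We keep the notation of Sect. 4.2 and put $S_nf=\sum_k\sigma_kf_k\varphi_k$. Then

$$\sqrt n\int fW=\nu_n(S_nf),\qquad\rho(S_nf)\le\rho(f),\qquad\|S_nf\|_\infty\le CN^{1/2}\rho(f).\tag{21}$$

**Lemma 5** *For each $f\in L^2$, $\nu_n(S_nf)-\nu_n(f)\to0$ in probability. If $\mathcal F$ is pregaussian, then $\nu_n\circ S_n$ is asymptotically uniformly $\rho$-equicontinuous in probability on $\mathcal F$, and $\nu_n\circ S_n\rightsquigarrow\mathbb G$ in $\ell^\infty(\mathcal F)$.*

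*Proof* The difference is centred with variance $\sum_k(1-\sigma_k)^2f_k^2$, which tends to zero.

Let $T=\{f-g:f,g\in\mathcal F,\ \rho(f-g)\le\delta\}$ and $\omega(\delta)=E\sup_{v\in T}|\mathbb G(v)|$. Since $\mathcal F$ is pregaussian, $\omega(\delta)\to0$ as $\delta\to0$. The majorizing measure theorem [19, Theorem 2.1.1] gives sets $T_j\subset T$ with $|T_j|\le2^{2^j}$ and maps $\pi_j:T\to T_j$ such that

$$\sup_{v\in T}\sum_{j\ge0}2^{j/2}\rho(v-\pi_jv)\le C\omega(\delta).$$

As $\sup_T\rho\le C\omega(\delta)$, we may take $T_0=\{0\}$.

Let $J$ be the largest integer with $2^J\le n/N$. For $1\le j\le J$, $x\ge2$ and $w\in L^2$, Bernstein's inequality and (21) give

$$\Pr\big(|\nu_n(S_nw)|>Cx2^{j/2}\rho(w)\big)\le2e^{-x2^j}.$$

Apply this to the increments $w=\pi_jv-\pi_{j-1}v$, of which there are at most $4^{2^j}$ at level $j$. We obtain

$$\sup_{v\in T}|\nu_n(S_n\pi_Jv)|\le Cx\,\omega(\delta)$$

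outside an event of probability at most $2\sum_{j\ge1}(4e^{-x})^{2^j}$. This bound tends to zero as $x\to\infty$.

For the rest of the chain, the Cauchy–Schwarz inequality gives

$$\sup_{v\in T}|\nu_n(S_n(v-\pi_Jv))|\le C\omega(\delta)2^{-J/2}\Big(\sum_k\sigma_k^2\nu_n(\varphi_k)^2\Big)^{1/2}.$$

The right side has expectation at most $C\omega(\delta)N/\sqrt n$, which tends to zero by (13). This proves equicontinuity. Convergence in law follows from the first claim, the finite-dimensional central limit theorem and total boundedness of $\mathcal F$. □

*Proof of Theorem 1* Write $\hat\nu_n=\nu_n\circ S_n+\beta_n+R_n$, where

$$\beta_n(f)=\sqrt n\int f(p_{\lambda_n}-p_0),\qquad R_n(f)=\sqrt n\int f(\hat p_n-q).$$

By (17), $\sup_{\rho(f)\le1}|R_n(f)|=O_{\mathbb P}(1)$. For $f\in H$,

$$R_n(f)=\sqrt n(\hat{\mathbb P}_n-\mathbb P_n)f+\nu_n(f-S_nf)-\beta_n(f)=o_{\mathbb P}(1)$$

by (19), Lemma 5, (11) and (13). Since $H$ is dense in $L^2$, the class $\mathcal F$ has a finite $\epsilon$-net in $H$ for $\rho$, for every $\epsilon>0$. Hence $\|R_n\|_{\mathcal F}=o_{\mathbb P}(1)$.

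By Lemma 5, $\|\hat\nu_n\|_{\mathcal F}=O_{\mathbb P}(1)$ is thus equivalent to $\|\beta_n\|_{\mathcal F}=O(1)$. Likewise, $\|\beta_n\|_{\mathcal F}\to0$ implies $\hat\nu_n\rightsquigarrow\mathbb G$.

Conversely, suppose $\hat\nu_n\rightsquigarrow\mathbb G$. Then $\hat\nu_n(f)$ and $\nu_n(S_nf)$ have the same limit law, so the deterministic shift $\beta_n(f)$ tends to zero for each $f\in\mathcal F$. Both processes are asymptotically equicontinuous, so $\beta_n$ is too. Total boundedness gives $\|\beta_n\|_{\mathcal F}\to0$.

It remains to pass from $\beta_n$ to $b_{\mathcal F}$. By Lemma 2, $\|\beta_n\|_{\mathcal F}\asymp b_{\mathcal F}(\lambda_n)$. For $\lambda_{n+1}\le\lambda\le\lambda_n$, Lemma 2 and (9) give $\|p_\lambda-p_{\lambda_n}\|_2\le C/n$. As $\mathcal F$ is $\rho$-bounded, $b_{\mathcal F}(\lambda)\le Cb_{\mathcal F}(\lambda_n)+Cn^{-1/2}$ on this interval. This proves Parts 1 and 2.

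If $\mathcal F$ is Donsker, then $\nu_n-\nu_n\circ S_n$ is asymptotically equicontinuous and tends to zero pointwise in probability. It therefore does so uniformly, and Part 3 follows. □

#### 4.3.2 Proof of Theorem 2

In this part $\lambda$ is again a free parameter.

**Proposition 4** *Let $\mathcal F$ be bounded in $L^2$ modulo constants.*

1. *If $\sup_{\mathcal F}[f]<\infty$, then Condition 2 holds for every $p_0\in\mathcal P^\circ$.*
2. *If $b_{\mathcal F}(\lambda)=O(1)$ as $\lambda\to0$ for a non-meagre set of $p_0$, then $\sup_{\mathcal F}[f]<\infty$.*

*Proof* For Part 1, fix $M\ge1$ and let $\tau=M\lambda^{1/2}\le1$. By (7), each $f\in\mathcal F$ is, up to a constant, a sum $f'+g$ with $\|f'\|_2\le C\tau^\theta$ and $\|g\|_H\le C\tau^{\theta-1}$. Then (11) yields

$$b_{\mathcal F}(\lambda)\le CM^\theta\lambda^{-1/2}\|p_\lambda-p_0\|_2+CM^{\theta-1}.$$

The first term vanishes as $\lambda\to0$, by Lemma 1. Now let $M\to\infty$.

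We prove Part 2 in three steps.

*Step 1.* The sets $E_m=\{p_0\in\mathcal P^\circ:b_{\mathcal F}(\lambda)\le m\text{ for all }\lambda\le1/m\}$ are closed, by (9). Their union is non-meagre, so some $E_m$ contains a ball

$$\{p_*+v:v\in H_0,\ \|v\|_H\le\epsilon\}.$$

After decreasing $\epsilon$, (10) holds throughout this ball for all $\lambda$ below a common threshold. From here on, $e_k,\mu_k,f_k$ are those belonging to $p_*$, and constants do not depend on $f\in\mathcal F$.

Let $g=\sum_kf_ke_k/(1+\lambda\mu_k)\in H_0$. For $p_0=p_*+v$ in the ball, put $u=p_\lambda-p_0$. The definition of $g$ and (10) give

$$\int fu=\int\frac{gu}{p_*}+\lambda\langle u,g\rangle=-\lambda\langle p_*+v,g\rangle+\int gu\Big(\frac1{p_*}-\frac1{p_\lambda}\Big).$$

Suppose $\|v\|_2\le C\lambda^{1/2}$. By Lemma 1 the last integral is then at most $C\lambda\|g\|_\infty$ in modulus. Subtracting the same identity for $v=0$, we find

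$$\lambda|\langle v,g\rangle|\le2m\lambda^{(1+\theta)/2}+C\lambda\|g\|_\infty.\tag{22}$$

*Step 2.* Let $I_0=\{k:\mu_k<4\}$ and $I_j=\{k:4^j\le\mu_k<4^{j+1}\}$ for $j\ge1$. Put

$$y_j=\sum_{k\in I_j}f_ke_k,\qquad a_j=2^{j\theta}\Big(\sum_{k\in I_j}f_k^2\Big)^{1/2}.$$

For large $j$ with $y_j\ne0$, choose $\lambda=4^{-j}$ and $v=\epsilon y_j/\|y_j\|_H$. Then $\|v\|_2\le C\lambda^{1/2}$ and

$$\lambda\langle v,g\rangle=\frac\epsilon{\|y_j\|_H}\sum_{k\in I_j}\frac{\lambda\mu_k}{1+\lambda\mu_k}f_k^2\ge\frac\epsilon4\,2^{-j(1+\theta)}a_j.$$

Applying (5) to each block of $g$ gives $\|g\|_\infty\le C\sum_i\min(1,4^{j-i})a_i$. So (22) becomes

$$a_j\le C+C2^{-j(1-\theta)}\sum_{i\ge0}\min(1,4^{j-i})\,a_i.\tag{23}$$

The $L^2$-bound on $\mathcal F$ gives $a_j\le C2^{j\theta}$. In particular, after increasing $C$, (23) holds for all $j$.

*Step 3.* Suppose $a_i\le C2^{i\gamma}$ for all $i$, where $0\le\gamma\le\theta$. The sum in (23) is then at most $C(j+1)2^{j\gamma}$. Hence $a_j\le C2^{j\gamma'}$ for all $j$, with $\gamma'=\max(0,\gamma-(1-\theta)/2)$. Starting at $\gamma=\theta$, we reach $\gamma=0$ after finitely many repetitions. Thus $\sup_ja_j\le C$, and

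$$\Big\|\sum_{i>j}y_i\Big\|_2\le C2^{-j\theta},\qquad\Big\|\sum_{i\le j}y_i\Big\|_H\le C2^{j(1-\theta)}.$$

We have $f-\int fp_*=p_*^{-1}\sum_iy_i$, and multiplication by $p_*^{-1}$ is bounded on $L^2$ and on $H$. Using this splitting in (7), with $2^{-j-1}<\tau\le2^{-j}$, gives $[f]\le C$. □

*Proof of Theorem 2* Pregaussian classes are bounded in $L^2$ modulo constants. So (c) implies (a) by Theorem 1 and Part 1 of Proposition 4. Baire's theorem shows that (a) implies (b). Theorem 1 and Part 2 of Proposition 4 show that (b) implies (c), and they also give the final assertion. □

#### 4.3.3 Proof of Theorem 3

Let $\lambda=\lambda_n$ and $N=\lambda^{-\theta}$, and write $u=\hat p_n-p_0=\sum_ku_ke_k$. Then

$$\delta_k:=(\hat{\mathbb P}_n-\mathbb P_n)\varphi_k=u_k-\mathbb P_n\varphi_k,\qquad\sum_ku_k^2=O_{\mathbb P}(\lambda),\qquad\sum_k\mu_ku_k^2\le4D^2.$$

In Parts 1 and 2 we may assume $s\le t$, since $W_2^s\subset W_2^t$ for $s>t$. The maps $f\mapsto(f_k)$ and $(c_k)\mapsto\sum_kc_k\varphi_k$ are bounded between $L^2$ and $\ell^2$. By Part 2 of Proposition 2, they are also bounded between $H$ and $\ell^2$ with weights $\mu_k$. By interpolation they are bounded between $W_2^s$ and $\ell^2$ with weights $\mu_k^{s/t}$. The functional $\hat{\mathbb P}_n-\mathbb P_n$ is continuous on $W^s_2$ and annihilates constants, so

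$$\|\hat{\mathbb P}_n-\mathbb P_n\|_{\mathcal U_s}^2\asymp\sum_k\mu_k^{-s/t}\delta_k^2.\tag{24}$$

Note that $\varepsilon_n(s)^2\asymp n\lambda^{1+s/t}$.

*Part 1.* By (19) and (24) for $s=t$,

$$\sum_{\lambda\mu_k\le1}\mu_k^{-s/t}\delta_k^2\le\lambda^{s/t-1}\sum_k\mu_k^{-1}\delta_k^2=O_{\mathbb P}(\lambda^{1+s/t}).$$

The remaining terms sum to at most

$$2\lambda^{s/t}\sum_ku_k^2+2\sum_{\lambda\mu_k>1}\mu_k^{-s/t}(\mathbb P_n\varphi_k)^2.$$

The first term is $O_{\mathbb P}(\lambda^{1+s/t})$. By (8) and $s>d/2$, the second has expectation at most $Cn^{-1}N^{1-2s/d}\le C\lambda^{1+s/t}$.

*Part 2.* Let $I=\{k:MN<k\le2MN\}$ with $M\geq1$ fixed. By (8), $\sum_Iu_k^2\le CM^{-1/\theta}\lambda$. By Part 2 of Lemma 3, $\sum_I(\mathbb P_n\varphi_k)^2\ge cM\lambda$ with high probability. Neither constant depends on $M$. For large $M$ the triangle inequality therefore gives $\sum_I\delta_k^2\ge\lambda$. Since $\mu_k\asymp1/\lambda$ on $I$, the claim follows from (24).

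*Part 3.* Let $f\in H$ and $\bar f=f-\mathbb Pf$. We have $\|u\|_H\le2D$ and $\|u\|_\infty=o_{\mathbb P}(1)$. Hence every fixed continuous linear functional on $H$, evaluated at $u$, is $o_{\mathbb P}(1)$. It follows that

$$\big\langle\hat p_n,\hat p_n(f-\hat{\mathbb P}_nf)\big\rangle=\langle p_0,p_0\bar f\rangle+\langle u,u\bar f\rangle+o_{\mathbb P}(1).$$

By (6), $|\langle u,u\bar f\rangle|\le4C_0D^2\|\bar f\|_\infty+o_{\mathbb P}(1)$. In view of (18) and $\sqrt n\lambda\asymp\varepsilon_n(t)$, it suffices to find a smooth $f$ with

$$\langle p_0,p_0\bar f\rangle>4C_0D^2\|\bar f\|_\infty.\tag{25}$$

Let $\mathcal O$ be the set of $p_0\in\mathcal P^\circ$ such that $\langle p_0,g\rangle>4C_0D^2\zeta^{-1}\|g\|_\infty$ for some $g\in H_0$. This set is open. For $p_0\in\mathcal O$ the function $f=g/p_0$ satisfies (25), and so does every smooth function close enough to it in $H$.

To see that $\mathcal O$ is dense, take any $p_0\in\mathcal P^\circ$. Put $g_k=\pm e_k/\sqrt{\mu_k}$, with the sign chosen so that $\langle p_0,g_k\rangle\ge0$. Then $\|g_k\|_H=1$, and $\|g_k\|_\infty\to0$ by (5). Since $\langle p_0+\epsilon g_k,g_k\rangle\ge\epsilon$, for each small $\epsilon>0$ we have $p_0+\epsilon g_k\in\mathcal O$ once $k$ is large. □

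### 4.4 Proofs of the results in Sect. 3

*Proof of Corollary 1* For $d=1$, the indicators of half-lines form a Donsker class and satisfy $\|\Delta_hf\|_2\le|h|^{1/2}$. Part 1 of Proposition 4 and Part 3 of Theorem 1 give the claim.

For a cube $A$ and small $h$ parallel to an edge, $\|\Delta_h^m1_A\|_2\ge c|h|^{1/2}$. So $[1_A]=\infty$ when $d\ge2$, and the last assertion of Theorem 2 applies to $\{1_A\}$. □

*Proof of Corollary 2* The inequality $|\log a-\log b|\le4|a-b|^{1/4}(a^{-1/4}+b^{-1/4})$ gives $\|f_y-f_{y'}\|_2\le C|y-y'|^{1/4}$. The covering numbers of $\mathcal F$ thus grow polynomially, and $\mathcal F$ is pregaussian by Dudley's entropy criterion.

By scaling, the $L^2(\mathbb R^d)$-norm of $\Delta_h^m\log|\cdot|$ equals $C|h|^{d/2}$. The constant is finite because the difference is $O(|x|^{-m})$ at infinity and $m>d/2$. Hence (c) of Theorem 2 holds.

Finally, $\mathbb Pf_y$ is bounded in $y$, while $\mathbb P_nf_y\to-\infty$ as $y\to X_1$ with $y\ne X_1$. □

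*Proof of Corollary 3* Clearly (a) implies (b).

Assume (b). By Part 2 of Theorem 1 and the uniform boundedness principle,

$$\|p_\lambda-p_0\|_2\le C\lambda^{(1+\theta)/2}\qquad(\lambda\le\lambda_0).\tag{26}$$

Then (10) gives $|\langle p_\lambda,g\rangle|\le C\lambda^{(\theta-1)/2}\|g\|_2$ on $H_0$. Using this at $\lambda$ and $\lambda/2$ with $g=p_\lambda-p_{\lambda/2}$, we get $\|p_\lambda-p_{\lambda/2}\|_H^2\le C\lambda^\theta$. Telescoping gives $\|p_\lambda-p_0\|_H\le C\lambda^{\theta/2}$. Therefore

$$|\langle p_0,g\rangle|\le C\big(\lambda^{(\theta-1)/2}\|g\|_2+\lambda^{\theta/2}\|g\|_H\big).$$

The choice $\lambda=c\|g\|_2^2/\|g\|_H^2\le\lambda_0$ yields (c).

Assume (c), and put $g=u=p_\lambda-p_0$ in (10). Then

$$\int u^2/p_\lambda+\lambda\|u\|_H^2=-\lambda\langle p_0,u\rangle\le C\lambda^{(1+\theta)/2}\big(\|u\|_2+\lambda^{1/2}\|u\|_H\big),$$

which gives (26). The functionals $f\mapsto\lambda^{-(1+\theta)/2}\int fu$ are thus uniformly bounded for $\rho$. By (11) they tend to zero on the dense set $H$, and hence uniformly on totally bounded sets. So Condition 2 holds for every pregaussian class, and (a) follows.

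In the example, one integration by parts in the term of highest order gives

$$|\langle p_0,g\rangle|\le C\big(\|g\|_{t-1,2}+\|g^{(t-1)}\|_\infty\big)\le C\|g\|_{t-1,2}^{1/2}\|g\|_H^{1/2}\le C\|g\|_2^{1/(2t)}\|g\|_H^{1-1/(2t)},$$

which is (c). □

*Proof of Proposition 1* Let $\check p_n$ be the MLE under the constraint $\|p\|_\Sigma\le D_1$, with law $\check{\mathbb P}_n$. Fix $p_0$ in the interior of that model, and put

$$R=D_1-\sum_{\alpha<t}\|p_0^{(\alpha)}\|_2>\|p_0^{(t)}\|_2,\qquad D^2=\|p_0\|_2^2+R^2.$$

Let $\hat p_n,q,q',\Lambda$ and $\lambda=\lambda_n$ belong to the Hilbert model of radius $D$, which satisfies Condition 1. Put $h=n^{-1/(2t+1)}$, so that $\lambda h\asymp1/n$.

Both estimators are within $O_{\mathbb P}(h)$ of $p_0$ in $W_2^{t-1}$. For $\check p_n$ this is [11, Proposition 6], and for $\hat p_n$ it follows from (17) by interpolation. Hence

$$\|\check p_n\|_H^2\le D^2+O_{\mathbb P}(h),\qquad\|\hat p_n\|_\Sigma\le D_1+O_{\mathbb P}(h).$$

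So $(1-\epsilon)\hat p_n+\epsilon p_0$ is feasible in the problem defining $\check p_n$, for some $\epsilon\in[0,1]$ of order $O_{\mathbb P}(h)$. By (15) and (17),

$$L_n(\hat p_n)-L_n(p_0)\le\mathbb P_n\big((\hat p_n-p_0)/p_0\big)\le\|W\|_\lambda\|\hat p_n-p_0\|_\lambda=O_{\mathbb P}(\lambda).$$

Concavity now gives $L_n(\check p_n)\ge L_n(\hat p_n)-O_{\mathbb P}(1/n)$, and therefore $\Lambda(\check p_n)\ge\Lambda(q')-O_{\mathbb P}(1/n)$. By (20), the bounds (17) hold for $\check p_n$.

For (19) we use the perturbation argument of [11], which has a precursor in [23]. There is $\eta>0$ such that $p_0\pm g$ is feasible whenever $g\in H_0$ and $\|g\|_H\le\eta$. Optimality of $\check p_n$ gives, for all such $g$,

$$|\mathbb P_n(g/\check p_n)|\le\mathbb P_n\big((\check p_n-p_0)/\check p_n\big)\le\mathbb P_n\big((\check p_n-p_0)/p_0\big)=O_{\mathbb P}(\lambda).$$

Taking $g$ proportional to $\check p_n(f-\check{\mathbb P}_nf)$ proves (19) for $\check p_n$.

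The proofs of Theorem 1 and of Parts 1 and 2 of Theorem 3 use nothing about the estimator beyond (17), (19) and its boundedness in $H$. They therefore apply to $\check p_n$. By Part 1 of Lemma 1, $p_\lambda$ is the same for all radii exceeding $\|p_0\|_H$. Finally, the interior of the present model is an open subset of the interior of the Hilbert model of radius $D_1$. Theorem 2 thus follows from Proposition 4 as before. □

## References

1. Bickel, P.J., Ritov, Y.: Nonparametric estimators which can be "plugged-in". Ann. Stat. **31**, 1033–1053 (2003)
2. Birgé, L., Massart, P.: Rates of convergence for minimum contrast estimators. Probab. Theory Relat. Fields **97**, 113–150 (1993)
3. Cox, D.D., O'Sullivan, F.: Asymptotic analysis of penalized likelihood and related estimators. Ann. Stat. **18**, 1676–1695 (1990)
4. Edmunds, D.E., Triebel, H.: Function Spaces, Entropy Numbers, Differential Operators. Cambridge University Press, Cambridge (1996)
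5. Gach, F., Pötscher, B.M.: Nonparametric maximum likelihood density estimation and simulation-based minimum distance estimators. Math. Methods Stat. **20**, 288–326 (2011)
6. Giné, E., Nickl, R.: Uniform central limit theorems for kernel density estimators. Probab. Theory Relat. Fields **141**, 333–387 (2008)
7. Giné, E., Nickl, R.: Uniform limit theorems for wavelet density estimators. Ann. Probab. **37**, 1605–1646 (2009)
8. Giné, E., Nickl, R.: Mathematical Foundations of Infinite-Dimensional Statistical Models. Cambridge University Press, Cambridge (2016)
9. Kiefer, J., Wolfowitz, J.: Asymptotically minimax estimation of concave and convex distribution functions. Z. Wahrscheinlichkeitstheorie verw. Gebiete **34**, 73–85 (1976)
10. Mendelson, S., Zinn, J.: Modified empirical CLT's under only pre-Gaussian conditions. In: High Dimensional Probability, IMS Lecture Notes Monogr. Ser. **51**, 173–184 (2006)
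11. Nickl, R.: Donsker-type theorems for nonparametric maximum likelihood estimators. Probab. Theory Relat. Fields **138**, 411–449 (2007)
12. Nickl, R.: Uniform central limit theorems for sieved maximum likelihood and trigonometric series estimators on the unit circle. In: High Dimensional Probability V, IMS Collections **5** (2009)
13. Radulović, D., Wegkamp, M.: Weak convergence of smoothed empirical processes: beyond Donsker classes. In: High Dimensional Probability II, pp. 89–105. Birkhäuser, Boston (2000)
14. Radulović, D., Wegkamp, M.: Uniform central limit theorems for pregaussian classes of functions. In: High Dimensional Probability V, IMS Collections **5**, 84–102 (2009)
15. Runst, T., Sickel, W.: Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations. de Gruyter, Berlin (1996)
16. Shang, Z., Cheng, G.: Local and global asymptotic inference in smoothing spline models. Ann. Stat. **41**, 2608–2638 (2013)
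17. Silverman, B.W.: On the estimation of a probability density function by the maximum penalized likelihood method. Ann. Stat. **10**, 795–810 (1982)
18. Söhl, J.: Uniform central limit theorems for the Grenander estimator. Electron. J. Stat. **9**, 1404–1423 (2015)
19. Talagrand, M.: The Generic Chaining. Springer, Berlin (2005)
20. Triebel, H.: Interpolation Theory, Function Spaces, Differential Operators. North-Holland, Amsterdam (1978)
21. van de Geer, S.: Empirical Processes in M-Estimation. Cambridge University Press, Cambridge (2000)
22. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. Springer, New York (1996)
23. Wong, W.H., Severini, T.A.: On maximum likelihood estimation in infinite dimensional parameter spaces. Ann. Stat. **19**, 603–632 (1991)
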